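# Gaussian dynamic probabilistic constraints versus convex uncertainty sets: dimension-free bounds in the number of stages

Claude

*Autonomous unpublished manuscript*

**Abstract** The policies satisfying a dynamic probabilistic constraint form a nonconvex set in general. A standard remedy is to require feasibility on a convex set of scenarios that has the prescribed probability. We ask how much this remedy loses when both the set and the policy may be chosen freely. The noise is Gaussian, the constraints are jointly convex in decisions and noise, and the probability level is at least 3/4. The loss is the factor by which the noise must be scaled down. For $T$ stages we prove that it is at most $C\sqrt T$, whatever the dimensions and the number of constraints. It is also at most logarithmic in the noise dimension. Conversely, we construct polyhedral instances, of dimension exponential in $T\log T$, in which every convex set loses a factor $cT^{1/4}$. The exact exponent remains open. For sets that are products over the stages, we determine the worst-case loss up to universal constants.

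**Keywords** Dynamic probabilistic constraints · Chance constraints · Adjustable robust optimization · Decision rules · Subgaussian comparison

**Mathematics Subject Classification** 90C15 · 90C17 · 60G15

## 1 Introduction

### 1.1 Overview

A static probabilistic constraint with jointly convex data and a log-concave distribution defines a convex set of decisions [15]. In a dynamic model the decisions are policies reacting to past observations [1]. González Grandón, Henrion and Pérez-Aros [9] showed that convexity then fails, already for two stages and linear inequalities. They also pointed out that parameterized policies, such as the linear rules of [10], need not contain an optimal one.

Robust optimization offers a different way back to convexity [3]. One fixes a convex set $U$ of scenarios with probability at least $p$ and asks for a policy that is feasible on all of $U$. Such policies form a convex set, and each satisfies the probabilistic constraint. In the static case nothing is lost with a suitable $U$, because the scenarios for which a given decision is feasible form a convex set. Under a nonlinear policy they need not.

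The question of this paper is whether convex uncertainty sets can capture a dynamic probabilistic constraint at all. Approximation results for adjustable robust optimization, such as [4, 19], compare classes of policies for a given set. Here neither the set nor the policy is restricted, so a lower bound applies to every method of this kind.

We assume Gaussian noise, jointly convex constraints and $p\in[3/4,1)$. Let $T$ be the number of stages and $n$ the total dimension of the noise. We prove the following.

- If the probabilistic constraint is feasible, then the robust constraint over some convex set of probability at least $p$ is feasible once the noise is divided by $C\min\{\sqrt T,\log 2n\}$. The first-stage decision can be kept (Theorem 1).
- For products over the stages, the worst-case factor is of exact order $\sqrt{T\log(T/\varepsilon)/\log(1/\varepsilon)}$, where $\varepsilon=1-p$ (Theorem 2).
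- For every $T\ge5$ there is a feasible polyhedral instance in which no convex set works with a factor $(T-1)^{1/4}/60$ or less (Theorem 3).

So the worst-case loss is bounded independently of the dimension, but grows polynomially with the horizon. We do not close the gap between the exponents $1/4$ and $1/2$. The upper bounds are existence results, and they do not cover expected costs of later stages.

The question is tied to Talagrand's subgaussian comparison theorem [17]. It implies that a convex set of large Gaussian measure, dilated by a universal constant, has large measure under every subgaussian law. See [16, 20] for its form in the convex order and [12] for Talagrand's convexity problem. A sequential version under conditional tail assumptions is given in [7]. Without such assumptions, we show that the comparison fails for multistage decisions (Corollary 2).

Our upper bounds use the information-theoretic approach to the comparison theorem developed in [13, 14, 22]. Lemma 2 is a variant of those results and is not claimed as new. The new steps are the causal coupling in Proposition 2(a), its use in Proposition 3, and the construction in Sect. 4.

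Section 2 derives two auxiliary policies from the probabilistic constraint. Section 3 proves the upper bounds. Section 4, which is independent of both, proves the lower bound.

### 1.2 The general setting

Decisions $x_t\in\mathbb R^{d_t}$ and observations $\xi_t\in\mathbb R^{n_t}$ alternate in the order $x_1,\xi_1,\dots,x_T,\xi_T$, as in [9]. Put $d=\sum d_t$, $n=\sum n_t$ and $z_{[t]}=(z_1,\dots,z_t)$.

A map $x$ from a subset of $\mathbb R^n$ to $\mathbb R^d$ is *nonanticipative* if $x_t(z)$ depends only on $z_{[t-1]}$. Such a map extends to $\mathbb R^n$ by setting $x_t=0$ on histories that do not occur. A *policy* is a Borel nonanticipative map on $\mathbb R^n$.

Given a closed convex set $K\subseteq\mathbb R^d\times\mathbb R^n$, the dynamic probabilistic constraint is

$$\varphi(x):=\mathbb P\big((x(\xi),\xi)\in K\big)\ge p. \tag{1}$$

Throughout, $p=1-\varepsilon\in[3/4,1)$ and $\xi$ has the standard Gaussian law $\gamma$. This covers every nondegenerate Gaussian process, which can be written as $\mu+L\xi$ with $L$ invertible and lower triangular. Scaling then takes place about the mean, and products refer to the innovations $\xi_t$.

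**Definition 1** Let $\kappa>0$. A convex set $U\subseteq\mathbb R^n$ is a *$\kappa$-certificate* if $\gamma(U)\ge p$ and there is a policy $y$ with

$$(y(z),z/\kappa)\in K\qquad\forall z\in U. \tag{2}$$

It is *rectangular* if $U=U_1\times\dots\times U_T$ with $U_t\subseteq\mathbb R^{n_t}$.

A random vector $\zeta$ is *$\sigma$-subgaussian* if $\mathbb E e^{\langle\theta,\zeta\rangle}\le e^{\sigma^2|\theta|^2/2}$ for all $\theta$. We write $B_r$ for the closed Euclidean ball of radius $r$, $\|Y\|_2=(\mathbb E|Y|^2)^{1/2}$, and $c,C$ for positive universal constants. The standard normal distribution function $\Phi$ satisfies

$$c\sqrt{\log(1/\delta)}\le\Phi^{-1}(1-\delta)\le\sqrt{2\log(1/\delta)}\qquad(0<\delta\le1/4). \tag{3}$$

### 1.3 A motivating example

Consider a water reservoir whose inflows deviate from their means by $\xi_1,\dots,\xi_T\in\mathbb R$. Suppose that the releases are fixed and that only the final level is bounded:

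$$K=\Big\{z\ \Big|\ \sum_t z_t\le\sqrt T\,\Phi^{-1}(p)\Big\}.$$

Then (1) holds, and the half-space $K$ is a 1-certificate.

A planner who wants to use robust dynamic programming would choose an interval of inflows for each stage. Let $a_t$ be the upper endpoints. Then $\prod_t\Phi(a_t)\ge p$, and log-concavity of $\Phi$ gives $\sum_t a_t\ge T\Phi^{-1}(p^{1/T})$. Hence every rectangular $\kappa$-certificate has

$$\kappa\ge\sqrt T\,\frac{\Phi^{-1}(p^{1/T})}{\Phi^{-1}(p)}\ge c\sqrt{\frac{T\log(T/\varepsilon)}{\log(1/\varepsilon)}}. \tag{4}$$

The last step uses (3) and $1-p^{1/T}\le\min\{\varepsilon,2\varepsilon/T\}$.

Here a better choice of $U$ removes the loss. We shall see that, up to a constant, no system is worse than this one for rectangular sets. We shall also see that there are systems in which no choice of $U$ removes the loss.

## 2 Basic properties of the general model

A convex set of Gaussian measure greater than $\Phi(w)$, with $w\ge0$, contains $B_w$. We first prove a dynamic version of this fact. Say that $K$ has *property $P(w)$* in the following cases:

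- for $w\ge0$, if there is a nonanticipative map $\pi$ on $B_w$ with $(\pi(h),h)\in K$ for all $h\in B_w$;
- for $w\le0$, if there is $(y,h)\in K$ with $|h|\le|w|$.

The two conditions agree at $w=0$.

**Lemma 1** *If a policy $x$ satisfies $\varphi(x)>\Phi(w_0)$, then $K$ has property $P(w_0)$.*

*Proof* By inserting empty decisions we may assume $n_t=1$ for all $t$. We use induction on $n$; the case $n=0$ is trivial.

Let $K_a$ be the section of $K$ on which the first decision is $x_1$ and the first observation is $a$. Let $\varphi_a$ be the success probability of $x(a,\cdot)$ for $K_a$. We claim that
$$E:=\{(a,w)\mid K_a\text{ has property }P(w)\}$$
is convex.

Take $(a,w),(a',w')\in E$ and $\lambda\in(0,1)$, and put $\bar w=\lambda w+(1-\lambda)w'$. We use $\lambda K_a+(1-\lambda)K_{a'}\subseteq K_{\lambda a+(1-\lambda)a'}$.

- If $w,w'\le0$, average the two points.
- If $w,w'\ge0$ and $\bar w>0$, use the map $h\mapsto\lambda\pi(wh/\bar w)+(1-\lambda)\pi'(w'h/\bar w)$.
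- If $w\ge0>w'$, let $(y',h')$ be the point given by $P(w')$, and combine it with $(\pi(h^+),h^+)$. For $\bar w\ge0$ and $h\in B_{\bar w}$, take $h^+=(h-(1-\lambda)h')/\lambda$. For $\bar w<0$, take $h^+=-wh'/|w'|$. In both cases $|h^+|\le w$. The combined observation is $h$ in the first case and $(|\bar w|/|w'|)h'$ in the second.

This proves the claim.

By induction, $E$ contains $\{(a,w)\mid\Phi(w)<\varphi_a\}$. This planar set has Gaussian measure $\varphi(x)>\Phi(w_0)$. Thus $E$ lies in no half-plane of measure at most $\Phi(w_0)$.

If $w_0\ge0$, separation shows that $E$ contains the closed disc of radius $w_0$. So for each $h_1\in[-w_0,w_0]$, the section $K_{h_1}$ has property $P\big((w_0^2-h_1^2)^{1/2}\big)$. This gives $P(w_0)$.

If $w_0<0$, separation shows that $E$ contains some $(a,w)$ with $a^2+w^2\le w_0^2$. Then $K_a$ has a point with $|h|\le|w|$, which again gives $P(w_0)$. □

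We shall obtain continuous policies by interpolation. For a grid $\delta\mathbb Z^n$, let $\lfloor z\rceil$ be the random vector that rounds each coordinate of $z$ independently to an adjacent grid value, with mean $z$. If $y$ is bounded and nonanticipative on the grid, then

$$\tilde y(z):=\mathbb E\,y(\lfloor z\rceil) \tag{5}$$

is a Lipschitz policy. Moreover, $(\tilde y(z),z)$ is a convex combination of points $(y(w),w)$ with $w$ in the grid and $|w-z|\le\delta\sqrt n$.

**Normalization.** Let $x$ satisfy (1), and put $r:=\Phi^{-1}(p)/3>1/5$. Intersect $K$ with $\{y_1=x_1\}$ and with a large ball. The new set $K$ is compact, and we still have $\varphi(x)>\Phi(2r)>1/2$.

Lemma 1 and (5), with $\delta\sqrt n\le r$, give a continuous policy $\pi$ with $(\pi(h),h)\in K$ for all $h\in B_r$. After translating the decisions, $\pi(0)=0$. In particular, $0\in K$. The gauge
$$\|v\|_K:=\inf\{\lambda>0\mid v\in\lambda K\}\in[0,\infty]$$
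is then sublinear and lower semicontinuous, and $K=\{\|\cdot\|_K\le1\}$. We keep this normalization through the proof of Theorem 2.

**Proposition 1** *There are policies $q$ and $\hat x$, with $q(0)=0$, such that*

$$\|(q(h),h)\|_K\le1+|h|^2/r^2\quad\forall h\in\mathbb R^n,\qquad\mathbb E\|(\hat x(\xi),\xi)\|_K\le37. \tag{6}$$

*Proof* List the scalar coordinates of $h$ chronologically and put $c_i=h_1^2+\dots+h_i^2$. Let $w_{ij}$ be the fraction of the interval $[c_{i-1},c_i]$ that lies in $[(j-1)r^2,jr^2]$. Define $h^{(j)}_i=w_{ij}h_i$, with $h^{(j)}_i=0$ if $h_i=0$. Then
$$h=\sum_{j\ge1}h^{(j)},\qquad|h^{(j)}|^2\le\sum_iw_{ij}h_i^2\le r^2.$$
At most $1+|h|^2/r^2$ of the vectors $h^{(j)}$ are nonzero, and $h_i^{(j)}$ depends only on $h_1,\dots,h_i$. Therefore $q(h):=\sum_j\pi(h^{(j)})$ is a policy satisfying the first inequality.

Let $S=\{z\mid(x(z),z)\in K\}$. Let $\tau$ be the increasing triangular map that transports $\gamma$ to $\gamma(\cdot\mid S)$. Talagrand's transport inequality holds for this map [18, 5] and gives
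$$\mathbb E|\tau(\xi)-\xi|^2\le2\log(1/\gamma(S))\le2\log2.$$
Since $\tau$ is triangular, $\hat x(z):=x(\tau(z))+q(z-\tau(z))$ is a policy. Almost surely $\tau(\xi)\in S$, and then
$$\|(\hat x(\xi),\xi)\|_K\le2+|\xi-\tau(\xi)|^2/r^2.$$
The expectation is at most $2+50\log2<37$. □

## 3 Construction of convex uncertainty sets

### 3.1 Correlation with Gaussian vectors

Let $Y$ be a random vector in $\mathbb R^m$ with finitely many values, and let $N$ be an independent standard Gaussian vector. With $I(\cdot\,;\cdot)$ denoting mutual information, put
$$I_Y(s):=I(Y;sY+N),\qquad e_Y(s):=\mathbb E\big|Y-\mathbb E[Y\mid sY+N]\big|^2.$$
The function $e_Y$ is nonincreasing and at most $\min\{\|Y\|_2^2,m/s^2\}$. The I-MMSE formula [11] states that $I_Y'(s)=s\,e_Y(s)$. Consequently,

$$\tfrac12s^2e_Y(s)\le I_Y(s)\le\tfrac12s^2\|Y\|_2^2,\qquad J(Y):=\int_0^\infty e_Y(s)\,ds=\int_0^\infty\frac{I_Y(s)}{s^2}\,ds. \tag{7}$$

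The next lemma adapts results of [22, 14, 13]. We include a proof because we need the prefactor $e^\ell$ in part (b).

**Lemma 2** *(a) Some coupling of $Y$ with a standard Gaussian vector $G$ satisfies $\mathbb E\langle Y,G\rangle\ge J(Y)/2$.*

*(b) Let $\ell>0$. If $X$ is defined jointly with $Y$ and $\mathbb Ee^{\langle\theta,X\rangle}\le e^{\ell+|\theta|^2}$ for all $\theta$, then*
$$\mathbb E\langle Y,X\rangle\le3\sqrt\ell\,\|Y\|_2+16J(Y).$$

*Proof* (a) Let $F(s)$ be the maximum of
$$\mathbb E\big[\langle Y',N\rangle-\tfrac s2|Y'-Y|^2\big]=\mathbb E\langle Y',sY+N\rangle-s\|Y\|_2^2$$
over all $Y'$ that have the law of $Y$ and are defined jointly with $(Y,N)$. Taking $Y'=Y$ shows $F\ge0$.

The objective depends only on the joint law of $Y'$ and $sY+N$. So a maximizer can be taken conditionally independent of $(Y,N)$ given $sY+N$. It then satisfies $\mathbb E|Y'-Y|^2\ge e_Y(s)$. Using it at a smaller parameter $s'$ gives
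$$F(s')\ge F(s)+\tfrac12(s-s')e_Y(s).$$
Thus $F(0)\ge\frac\delta2\sum_{k\ge1}e_Y(k\delta)$ for every $\delta>0$. Let $\delta\downarrow0$.

(b) Let $V$ be a bounded random vector and $\lambda>0$. Apply the Donsker–Varadhan inequality to $\lambda\langle V,X\rangle-\ell-\lambda^2|V|^2$, relative to the product of the marginal laws. Optimizing over $\lambda$ yields

$$\mathbb E\langle V,X\rangle\le2\sqrt{\ell+I(V;X)}\;\|V\|_2. \tag{8}$$

Let $B$ be a Brownian motion independent of $(X,Y)$, and put $M(s)=\mathbb E[Y\mid uY+B_u,\ u\le s^2]$. This is a martingale, and $\mathbb E|Y-M(s)|^2=e_Y(s)\to0$. Any function of the observations up to time $s^2$ has mutual information at most $I_Y(s)$ with $X$.

If $I_Y\le\ell$ everywhere, apply (8) to $M(s)$ and let $s\to\infty$. Otherwise choose $s_0$ with $I_Y(s_0)=\ell$, and put $s_k=2^ks_0$. By (8),
$$\mathbb E\langle M(s_0),X\rangle\le2\sqrt{2\ell}\,\|Y\|_2.$$
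For $k\ge1$, the increment $V_k=M(s_k)-M(s_{k-1})$ satisfies $\|V_k\|_2^2\le e_Y(s_{k-1})\le8I_Y(s_k)/s_k^2$ by (7). Hence (8) gives
$$\mathbb E\langle V_k,X\rangle\le\frac{8I_Y(s_k)}{s_k}\le16\int_{s_k}^{2s_k}\frac{I_Y(s)}{s^2}\,ds.$$
Sum over $k$. □

### 3.2 Causal couplings

Let $X=(X_1,\dots,X_T)$ be a random vector in $\mathbb R^n$ with finitely many values. Call $Y=(Y_1,\dots,Y_T)$ *adapted* if each $Y_t\in\mathbb R^{n_t}$ is a function of $X_{[t]}$.

A *causal Gaussian* is a standard Gaussian vector $g$ in $\mathbb R^n$, defined jointly with $X$, such that the conditional law of $g_{[t]}$ given $X$ depends only on $X_{[t]}$, for every $t$. This is a causal coupling in the sense of optimal transport. Put
$$\Gamma(Y):=\sup\{\mathbb E\langle Y,g\rangle\mid g\text{ is a causal Gaussian}\}.$$

The stages cannot simply be coupled one by one. Each $g_t$ must be independent of its predecessors, and these may already reveal all of $Y_t$. In part (a) below we weaken each coupling so that, at every scale, the predecessors reveal at most half of the information.

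**Proposition 2** *For every adapted $Y$,*

*(a) $\ \sum_tJ(Y_t)\le6\sqrt T\,\Gamma(Y)$;*

*(b) $\ J(Y)\le1+\frac12\|Y\|_2^2+\frac12(1+\log n)\,\Gamma(Y)$.*

*Proof* (a) Put $\rho^2=1/(2T)$, and suppose that $g_{[t-1]}$ has been constructed. Couple the conditional law of $Y_t$ given $g_{[t-1]}$ with the standard Gaussian law so as to maximize the expected inner product. The coupling can be chosen measurably in $g_{[t-1]}$ [21, Cor. 5.22].

Using fresh randomness, draw $G_t$ from the conditional law given $Y_t$ under this coupling. With a fresh standard Gaussian vector $N_t$, set
$$g_t:=\rho G_t+\sqrt{1-\rho^2}\,N_t.$$
Both $G_t$ and $g_t$ are standard Gaussian and independent of $g_{[t-1]}$. So $g$ is a causal Gaussian.

Fix $t$ and $s$, and let $O=sY_t+N$, with $N$ independent of everything else. The map $G\mapsto\rho G+\sqrt{1-\rho^2}N_j$ multiplies relative entropy with respect to the standard Gaussian law by at most $\rho^2$. This is the entropy decay of the Ornstein–Uhlenbeck semigroup [2, Thm. 5.2.1]. Applying it conditionally on $(O,g_{[j-1]})$ gives, for $j<t$,
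$$I(O;g_j\mid g_{[j-1]})\le\rho^2I(O;G_j\mid g_{[j-1]})\le\rho^2I(O;Y_t).$$
The second inequality holds because, given $Y_t$, the vector $O$ is independent of $(G_j,g_{[j-1]})$.

By the chain rule, $I(O;g_{[t-1]})\le\frac12I_{Y_t}(s)$. Therefore
$$I(Y_t;O\mid g_{[t-1]})=I_{Y_t}(s)-I(O;g_{[t-1]})\ge\tfrac12I_{Y_t}(s).$$
Now apply Lemma 2(a) conditionally on $g_{[t-1]}$, and use the last expression for $J$ in (7):
$$\mathbb E\langle Y_t,g_t\rangle=\rho\,\mathbb E\langle Y_t,G_t\rangle\ge\tfrac\rho4J(Y_t).$$
Sum over $t$ and use $4\sqrt2<6$.

(b) Fix $s>0$. With independent Brownian motions $B^t$, observe successively the paths $Z^t_u=usY_t+B^t_u$, $u\in[0,1]$. Let $m^t_u$ be the conditional mean of $Y_t$ given $Z^1,\dots,Z^{t-1}$ and the path $Z^t$ up to time $u$.

The innovation process $Z^t_u-s\int_0^um^t_v\,dv$ is a Brownian motion in this filtration, by Lévy's characterization. Its terminal values $g_t$ thus form a causal Gaussian. The I-MMSE formula gives
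$$\mathbb E\langle Y_t,g_t\rangle=s\int_0^1\mathbb E|Y_t-m_u^t|^2\,du=\frac2s\,I(Y;Z^t\mid Z^1,\dots,Z^{t-1}).$$
The endpoints $Z_1^t$ are sufficient statistics for $Y$. Summing over $t$, we obtain $I_Y(s)\le s\,\Gamma(Y)/2$.

Finally, integration by parts gives
$$J(Y)=\int_0^1\frac{I_Y(s)}{s^2}\,ds+\int_1^n\frac{I_Y(s)}{s^2}\,ds+\frac{I_Y(n)}n+\int_n^\infty e_Y(s)\,ds.$$
The four terms are at most $\frac12\|Y\|_2^2$, $\frac12\Gamma(Y)\log n$, $\frac12\Gamma(Y)$ and $1$. □

### 3.3 A separation argument

Choose an integer $L$ with $2ne^{-L^2/2}\le\varepsilon/2$. Put $Q=[-L,L]^n$ and $\Xi=Q\cap\mathbb Z^n$. Every 1-subgaussian vector lies in $Q$ with probability at least $1-\varepsilon/2$.

Let $\Theta_{\rm st}$ be the set of vectors in $\mathbb R^n$ that are supported on a single stage.

**Proposition 3** *There is a universal constant $C$ with the following property. Let $\ell>0$, and suppose that either*
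$$\Theta=\Theta_{\rm st},\quad\kappa\ge C\sqrt T\,(1+\sqrt\ell/r),\qquad\text{or}\qquad\Theta=\mathbb R^n,\quad\kappa\ge C(\log2n+\sqrt\ell/r).$$
*Then there are a nonanticipative map $y$ on $\Xi$, a number $\alpha\in\mathbb R$, and finitely many $a_j\ge0$ and $\theta_j\in\Theta$ such that*

$$\alpha+e^\ell\sum_ja_je^{|\theta_j|^2}\le1, \tag{9}$$

$$\|(y(z),z/\kappa)\|_K\le\alpha+\sum_ja_je^{\langle\theta_j,z\rangle}\qquad\forall z\in\Xi. \tag{10}$$

*Proof* Let $\Lambda\subseteq\mathbb R^\Xi$ consist of all functions that majorize $\|(y(z),z/\kappa)\|_K$ for some nonanticipative $y$. Let $\mathcal G\subseteq\mathbb R^\Xi$ consist of all right-hand sides of (10) that satisfy (9). Both sets are convex, and $\Lambda\neq\emptyset$ by (6). Assume that they are disjoint.

*Step 1: a separating distribution.* There is $\mu\ne0$ with $\langle\mu,\lambda\rangle\ge\langle\mu,f\rangle$ for all $\lambda\in\Lambda$ and $f\in\mathcal G$. Since $\Lambda$ is closed under adding nonnegative functions, $\mu\ge0$. Normalize $\mu$ to a probability measure and let $X$ have law $\mu$.

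For $a\ge0$ and $\theta\in\Theta$, the function $1+a\big(e^{\langle\theta,\cdot\rangle}-e^{\ell+|\theta|^2}\big)$ belongs to $\mathcal G$. Letting $a\to\infty$ and taking $a=0$ gives, respectively,

$$\mathbb Ee^{\langle\theta,X\rangle}\le e^{\ell+|\theta|^2}\quad\forall\theta\in\Theta,\qquad\mathbb E\lambda(X)\ge1\quad\forall\lambda\in\Lambda. \tag{11}$$

*Step 2: a multiplier.* On the finite-dimensional space of adapted vectors $h$, define
$$\mathcal V(h):=\inf\big\{\mathbb E\|(y(X),h)\|_K\ \big|\ y\text{ nonanticipative on }\operatorname{supp}\mu\big\}.$$
This functional is sublinear. Taking $y(X)=q(h)$ shows that $\mathcal V(h)\le1+\|h\|_2^2/r^2$.

Any $y$ for which $\|(y(z),z/\kappa)\|_K$ is finite on $\operatorname{supp}\mu$ extends to $\Xi$ with the same property. Indeed, for $z\in\Xi$, take the longest initial segment $z_{[t]}$ that occurs in $\operatorname{supp}\mu$. Choose a continuation $z'\in\operatorname{supp}\mu$ that depends only on this segment, and put
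$$y(z)=y(z')+q\big((z-z')/\kappa\big).$$
The extension is nonanticipative because $q_j(h)=0$ whenever $h_{[j-1]}=0$. Hence (11) implies $\mathcal V(X)\ge\kappa$.

By the Hahn–Banach theorem there is an adapted $Y$ with

$$\mathbb E\langle Y,X\rangle\ge\kappa,\qquad\mathbb E\langle Y,h\rangle\le\mathcal V(h)\quad\text{for all adapted }h. \tag{12}$$

*Step 3: bounds on the multiplier.* Taking $h=r^2Y/2$ in (12) gives $\|Y\|_2\le2/r\le10$.

Next let $g$ be a causal Gaussian. Then $h=\mathbb E[g\mid X]$ is adapted, and $\mathbb E[\hat x(g)\mid X]$ is a nonanticipative function of $X$. The latter expectation exists by (6), since $K$ is bounded. Jensen's inequality and (6) yield
$$\mathbb E\langle Y,g\rangle=\mathbb E\langle Y,h\rangle\le\mathcal V(h)\le\mathbb E\|(\hat x(g),g)\|_K\le37.$$
Thus $\Gamma(Y)\le37$.

*Step 4: the contradiction.* If $\Theta=\Theta_{\rm st}$, apply Lemma 2(b) to each pair $(Y_t,X_t)$, and then Proposition 2(a):
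$$\kappa\le\sum_t\big(3\sqrt\ell\,\|Y_t\|_2+16J(Y_t)\big)\le6\sqrt{T\ell}/r+16\cdot6\cdot37\sqrt T.$$
If $\Theta=\mathbb R^n$, apply Lemma 2(b) to $(Y,X)$, and then Proposition 2(b):
$$\kappa\le6\sqrt\ell/r+16\big(51+19(1+\log n)\big).$$
For $C$ large enough, both bounds contradict the assumption on $\kappa$. □

### 3.4 The upper bounds

**Theorem 1** *Let $K$ be closed and convex, let $p\in[3/4,1)$, and let the policy $x$ satisfy (1). For*
$$\kappa=C\min\{\sqrt T,\log2n\}$$
*there is a compact $\kappa$-certificate $U$. The policy $y$ in (2) can be chosen Lipschitz continuous and with $y_1=x_1$. Moreover, $\mathbb P(\zeta\in U)\ge p$ for every 1-subgaussian vector $\zeta$.*

*Proof* Normalize as in Sect. 2, and put $\ell=\log(2/\varepsilon)$. By (3), $\sqrt\ell/r$ is bounded by a universal constant. So Proposition 3 applies with one of the two choices of $\Theta$. Define
$$F(z):=\sum_ja_je^{\langle\theta_j,z\rangle+|\theta_j|^2/8},\qquad b:=\sum_ja_je^{|\theta_j|^2},\qquad U:=\{z\in Q\mid F(z)\le e^\ell b\}.$$
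The set $U$ is compact and convex.

Let $\tilde y$ be the interpolation (5) of $y$ on the unit grid. Hoeffding's lemma gives $\mathbb Ee^{\langle\theta,\lfloor z\rceil\rangle}\le e^{\langle\theta,z\rangle+|\theta|^2/8}$. By Jensen's inequality, (10) and (9),
$$\|(\tilde y(z),z/\kappa)\|_K\le\alpha+F(z)\le1\qquad\forall z\in U.$$
So (2) holds, and the normalization of $K$ forces the first decision to be $x_1$.

If $\zeta$ is 1-subgaussian, then $\mathbb EF(\zeta)\le b$. Markov's inequality gives $\mathbb P(\zeta\notin U)\le\varepsilon/2+e^{-\ell}=\varepsilon$. This applies in particular to $\zeta=\xi$. □

**Theorem 2** *Under the assumptions of Theorem 1, there is a rectangular $\kappa$-certificate, again with $y_1=x_1$, for*
$$\kappa=C\sqrt{\frac{T\log(T/\varepsilon)}{\log(1/\varepsilon)}}.$$
*For every $T$ and every $p\in[3/4,1)$, this factor is best possible up to the constant.*

*Proof* Apply Proposition 3 with $\Theta=\Theta_{\rm st}$ and $\ell=\log(2T/\varepsilon)$. Group the terms of $F$ and $b$ by stages, so that $F(z)=\sum_tF_t(z_t)$ and $b=\sum_tb_t$. Put
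$$U_t:=\{z_t\in[-L,L]^{n_t}\mid F_t(z_t)\le e^\ell b_t\}.$$
On the product of these sets we have $F\le e^\ell b$, so (2) holds as before. The complement of the product has probability at most $\varepsilon/2+Te^{-\ell}=\varepsilon$. Optimality follows from (4). □

Since the first decision is preserved, these results also compare optimal values.

**Corollary 1** *Let $f$ be any function of the first decision. Let $v(\sigma)$ be the infimum of $f(x_1)$ subject to (1), with the noise in $K$ multiplied by $\sigma>0$. Let $v_{\rm rob}(\sigma)$ be the infimum of $f(y_1)$ over all convex $U$ with $\gamma(U)\ge p$ and all policies $y$ with $(y(z),\sigma z)\in K$ on $U$. With $\kappa$ as in Theorem 1,*
$$v(\sigma)\le v_{\rm rob}(\sigma)\le v(\kappa\sigma).$$

*Proof* The first inequality is immediate. For the second, apply Theorem 1 to the set $\{(y,z)\mid(y,\kappa\sigma z)\in K\}$. □

Affine policies would not suffice for Theorem 1, as the following example shows.

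*Example 1* Let $T=2$, with $\xi_1\in\mathbb R^m$ and with $x_1,\xi_2$ unused. Take a finite subset $V$ of the sphere of radius $4\sqrt m$ whose convex hull contains $B_{2\sqrt m}$. Require that $x_2=(x_v)_{v\in V}$ be a probability vector with $\sum_vx_vv=z_1$. Then (1) is feasible for $p=3/4$, and Theorem 1 gives a bounded $\kappa$.

Suppose that an affine policy $x_v=a_v+\langle b_v,z_1\rangle$ satisfies (2). Each $x_v$ is nonnegative with probability at least $3/4$, so $|b_v|\le\frac32a_v$. The equations hold on a set of positive measure, hence identically. Thus $\sum_v a_v=1$ and $\sum_vvb_v^\top=\mathrm{Id}/\kappa$. Taking traces gives $\kappa\ge\sqrt m/6$.

## 4 A lower bound for arbitrary convex sets

We construct a system in which the decisions must record products of pairs of noise coordinates. A final constraint tests a few records from every stage. Under Gaussian noise, the tested records largely cancel. We then exhibit a small noise process under which they add up, although it is likely to lie in any convex set of large Gaussian measure.

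### 4.1 A polyhedral instance

Let $T\ge5$, and put $D=T-1$, $[D]=\{1,\dots,D\}$ and $\beta=3D^{-1/4}$. The instance consists of $k\ge D^2$ copies of one system, indexed by $\nu$. We suppress $\nu$ where possible and write $\operatorname{av}$ for an arithmetic mean.

For $t\le D$, let
$$L_t:=\{0,1\}^{t-1}\times[D]^{D-t}.$$
The noise of stage $t$ has coordinates $z^\nu_{t,v,i}$, with $v\in L_t$ and $i\in[D]$. The decision $x_{t+1}$, taken after $z_t$ is observed, has coordinates $M^\nu_{t,v,i,j}$, with $v\in L_t$ and $i\ne j$. The variables $x_1$ and $z_T$ are unused scalars. Thus $n\le3kD^D$.

A *selection* is a sequence $R=(i_t^0,i_t^1)_{t\le D}$ of ordered pairs of distinct elements of $[D]$. Let $E_t$ be the set of edges of the cube $\{0,1\}^D$ in direction $t$. To an edge $e=\{u,u'\}\in E_t$ we assign
$$v(R,e):=\big(u_1,\dots,u_{t-1},\,i_{t+1}^{u_{t+1}},\dots,i_D^{u_D}\big)\in L_t.$$
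For fixed $R$ and $t$, this map is injective. For signs $\sigma=(\sigma_u)_{u\in\{0,1\}^D}$, put
$$H(M,R,\sigma):=\sum_{t=1}^D\ \operatorname*{av}_{e=\{u,u'\}\in E_t}\sigma_u\sigma_{u'}\,M_{t,v(R,e),i_t^0,i_t^1}.$$

The polyhedron $K$ is defined by

$$|M^\nu_{t,v,i,j}|\le k^{1/4}, \tag{13}$$

$$\operatorname*{av}_{\nu,v}\Big[\frac{2\beta}D\sum_is^\nu_{v,i}z^\nu_{t,v,i}-\frac1{D^2}\sum_{i\ne j}s^\nu_{v,i}s^\nu_{v,j}M^\nu_{t,v,i,j}\Big]\le\beta^2+\frac2D, \tag{14}$$

$$\operatorname*{av}_\nu H(M^\nu,R^\nu,\sigma^\nu)\le4\sqrt D. \tag{15}$$

Here (13) is imposed on all coordinates, (14) for all $t\le D$ and all signs $s^\nu_{v,i}$, and (15) for all selections $R^\nu$ and all signs $\sigma^\nu$.

**Proposition 4** *For $k=\lceil CD^8/\varepsilon\rceil$, the policy $M_{t,v,i,j}=z_{t,v,i}\,z_{t,v,j}$ satisfies (1).*

*Proof* Constraint (13) fails with probability at most $2ne^{-k^{1/4}/2}$.

In (14), put $a=\frac1D\sum_is_{v,i}z_{t,v,i}$. The bracket equals
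$$2\beta a-a^2+D^{-2}\sum_iz_{t,v,i}^2\le\beta^2+D^{-2}\sum_iz_{t,v,i}^2.$$
So (14) holds for all signs if the mean of the squared coordinates of $z_t$ is at most 2. By Chebyshev's inequality, this fails for some $t$ with probability at most $2/k$.

For fixed selections and signs, $k2^{D-1}$ times the left side of (15) is a sum of $kD2^{D-1}$ independent variables. Each is distributed as a product $g_1g_2$ of independent standard normal variables. For $\theta=D^{-1/2}$,
$$\mathbb Ee^{\theta g_1g_2}=(1-\theta^2)^{-1/2}\le e^{\theta^2}.$$
By Chernoff's bound, this particular inequality fails with probability at most $\exp(-3k2^{D-1})$. Since $D\ge4$, the number of choices is at most $(D^{2D}2^{2^D})^k\le16^{k2^{D-1}}$. Thus (15) fails with probability at most $e^{-k}$.

For $C$ large enough, the three failure probabilities add up to at most $\varepsilon$. □

### 4.2 A subgaussian process that defeats every policy

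For each copy $\nu$, choose a uniform selection $R$, uniform signs $\omega_a$ for $a\in[D]^D$, and uniform signs $\eta_{t,v}$ for $t\le D$ and $v\in L_t$. All these choices are independent.

For $v=(u_1,\dots,u_{t-1},j_{t+1},\dots,j_D)\in L_t$ and $i\in[D]$, put
$$a(t,v,i):=\big(i_1^{u_1},\dots,i_{t-1}^{u_{t-1}},\,i,\,j_{t+1},\dots,j_D\big),\qquad X_{t,v,i}:=\eta_{t,v}\,\omega_{a(t,v,i)}.$$
Set $X_T=0$.

At stage $t$ the process displays the signs $\omega$ that are still in use, with each group $v$ multiplied by a fresh sign. Only afterwards is it decided which two members of each group remain in use. Nested random choices of this kind are familiar from lower bounds for online algorithms.

**Proposition 5** *(a) The process $X$ is 3-subgaussian. If $U$ is convex and $\gamma(U)\ge3/4$, then $\mathbb P(\lambda X\in U)\ge1/2$ for all $\lambda\in[0,1/20]$.*

*(b) Every nonanticipative map $y$ satisfies $\mathbb P\big((y(\beta X),\beta X)\in K\big)\le1/4$.*

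*Proof* (a) Write $X=X^{(0)}+X^{(1)}+X^{(2)}$. The three terms keep the coordinates with $i=i_t^0$, with $i=i_t^1$, and with $i\notin\{i_t^0,i_t^1\}$, respectively.

Condition on all selections and all $\omega$. Then the nonzero coordinates of $X^{(0)}$ carry distinct signs $\eta_{t,v}$, and so do those of $X^{(1)}$.

Now condition on all selections and all $\eta$. Then the nonzero coordinates of $X^{(2)}$ carry distinct signs $\omega_a$. Indeed, for such a coordinate, $t$ is the first position at which $a(t,v,i)$ lies outside the selected pair. So $a(t,v,i)$ determines $t$, and hence $v$ and $i$.

Each of the three terms is therefore, conditionally, a vector of independent uniform signs padded with zeros. Hölder's inequality shows that $X$ is 3-subgaussian. Moreover, such a vector equals $\sqrt{\pi/2}$ times a conditional expectation of a standard Gaussian vector. For every seminorm it follows that

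$$\mathbb E\|X\|\le3\sqrt{\pi/2}\;\mathbb E\|\xi\|. \tag{16}$$

Take the seminorm given by the gauge of $U\cap(-U)$, a set of Gaussian measure at least $1/2$. A linear functional bounded by 1 on this set has Euclidean norm at most $1/\Phi^{-1}(3/4)<3/2$. So the seminorm is $3/2$-Lipschitz, and $\|\xi\|$ has a median at most 1.

By the Gaussian Poincaré inequality, the standard deviation of $\|\xi\|$ is at most $3/2$. Hence $\mathbb E\|\xi\|\le5/2$. Now (16) gives $\mathbb E\|X\|<10$, so $\|X\|<20$ with probability at least $1/2$. This proves (a).

(b) Let $M$ be the decisions $y(\beta X)$, truncated to $[-k^{1/4},k^{1/4}]$. The truncation changes nothing on the event of success, by (13). In each copy put $\sigma_u=\omega_{(i_1^{u_1},\dots,i_D^{u_D})}$.

Let $e=\{u,u'\}\in E_t$ and $v=v(R,e)$. The sign $\eta_{t,v}$ cancels in a product of two coordinates of the group $v$, so
$$\sigma_u\sigma_{u'}=X_{t,v,i_t^0}X_{t,v,i_t^1}.$$
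Therefore $H(M^\nu,R^\nu,\sigma^\nu)=\sum_tW_t^\nu$, where
$$W_t^\nu:=\operatorname*{av}_{e\in E_t}\ X^\nu_{t,v,i_t^0}\,X^\nu_{t,v,i_t^1}\,M^\nu_{t,v,i_t^0,i_t^1}\Big|_{v=v(R^\nu,e)}.$$

Let $\mathcal A_t$ be generated by all signs $\omega,\eta$ and by the selected pairs of the stages before $t$, in all copies. Then $X_{[t]}$ is $\mathcal A_t$-measurable, and so is $M_t$.

Given $\mathcal A_t$, the variables $W_t^\nu$ are independent over $\nu$ and bounded by $k^{1/4}$. For a uniform edge $e\in E_t$, the index $v(R,e)$ is uniform on $L_t$ and independent of the uniform pair $(i_t^0,i_t^1)$. Hence the conditional mean of $\operatorname{av}_\nu W_t^\nu$ is
$$m_t:=\operatorname*{av}_{\nu,\,v,\,i\ne j}X^\nu_{t,v,i}X^\nu_{t,v,j}M^\nu_{t,v,i,j},$$
and its conditional variance is at most $k^{-1/2}$. Thus
$$\Delta:=\sum_t\big|\operatorname*{av}_\nu W_t^\nu-m_t\big|\qquad\text{satisfies}\qquad\mathbb E\Delta\le Dk^{-1/4}\le\sqrt D.$$

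On the event of success, apply (14) with $z=\beta X$ and $s=X_t$. This gives
$$2\beta^2-\frac{D-1}D\,m_t\le\beta^2+\frac2D.$$
Since $\beta^2-2/D>0$, it follows that $m_t\ge\beta^2-2/D$. Hence $\sum_tm_t\ge9\sqrt D-2\ge8\sqrt D$.

On the other hand, (15) gives $\sum_t\operatorname{av}_\nu W_t^\nu\le4\sqrt D$. So success implies $\Delta\ge4\sqrt D$. By Markov's inequality, this has probability at most $1/4$. □

### 4.3 Consequences

**Theorem 3** *Let $T\ge5$ and $p\in[3/4,1)$. There is a polyhedron $K$ with $T$ stages and $\log n\le C\big(T\log T+\log(1/\varepsilon)\big)$ for which (1) is feasible, but which has no $\kappa$-certificate with*
$$\kappa\le(T-1)^{1/4}/60.$$

*Proof* Take the instance of Proposition 4. Suppose that $U$ is such a certificate, with policy $y$. Since $\kappa\beta\le1/20$, Proposition 5(a) shows that $\kappa\beta X\in U$ with probability at least $1/2$. On this event, (2) gives $(y(\kappa\beta X),\beta X)\in K$. This contradicts Proposition 5(b), applied to the policy $z\mapsto y(\kappa z)$. □

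For fixed $p$, the loss in these instances is at least a constant times $(\log n/\log\log n)^{1/4}$. So the bound $\log2n$ in Theorem 1 cannot be replaced by a constant either.

The same results answer a question about the choice of distribution. In static convex problems, Gaussian noise is the worst subgaussian noise up to a universal factor [17, 20]. With many stages this is no longer true.

**Corollary 2** *Let $p\in[3/4,1)$.*

*(a) If $K$ is closed and convex and (1) is feasible, then a single policy has success probability at least $p$ under every $\sigma$-subgaussian process with $\sigma\le c/\min\{\sqrt T,\log2n\}$.*

*(b) For every $T\ge5$ there are a polyhedron $K$ for which (1) is feasible and a $9(T-1)^{-1/4}$-subgaussian process under which every policy has success probability at most $1/4$.*

*Proof* For (a), use the policy $z\mapsto y(\kappa z)$ with $y$ and $\kappa$ from Theorem 1. For (b), use the process $\beta X$ and Propositions 4 and 5. □
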